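# A short proof of the conditional error expansion for local linear regression with von Mises weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit local linear regression of a real response on $d\ge 1$ angles, with von Mises product weights. We give a short, self-contained proof of the conditional mean squared error expansion of Di Marzio, Panzera and Taylor (2009), at any point where the design density is positive. The proof compares the least squares weights with the kernel weights, which reduces bias and variance to two scalar averages. The design density, the error variance and the regression function need only be bounded. At the estimation point, the first two must be continuous and the third twice differentiable.

*MSC:* 62G08, 62G20

## 1. Introduction

A *circular* predictor is one whose values are identified modulo $2\pi$, as happens with a compass bearing or a time of day. Several such predictors together form a point of a torus. Di Marzio et al. (2009) estimate a regression function on the torus by fitting a constant and the sines of the angular differences, using locally weighted least squares. Their main result, Theorem 2, gives the conditional mean squared error of this fit under von Mises weights.

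Their proof adapts the matrix argument of Ruppert and Wand (1994). It approximates eight kernel-weighted sums, expands a block inverse using the gradient of the design density, and evaluates a sandwich covariance matrix, one block of which involves a hypergeometric function. The Euclidean argument becomes tidier after rescaling (see Fan and Gijbels, 1996, ch. 3). It still rests on three arrays: a Gram matrix, a vector of higher moments for the bias, and a matrix of squared-kernel moments for the variance. The same three arrays appear in the limit theorem of Alonso-Pena et al. (2022) for local likelihood on the circle. More recently, Im and Jeon (2026) obtained consistency and rates for a different local linear estimator on the torus.

In this note the Gram matrix is the only array needed. We (i) show that its convergence makes the least squares weights close to the kernel weights in chi-square distance, and (ii) use this one distance to remove the least squares correction from both the bias and the variance. Two scalar averages remain. These, and the Gram matrix, are all covered by a single law of large numbers whose proof takes a few lines.

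Several ingredients are classical. The asymptotic equivalence of local fitting and kernel smoothing goes back at least to Müller (1987). Polynomial reproduction by the weights is standard (Tsybakov, 2009, sec. 1.6), and the chi-square distance between weights is the one used in survey calibration (Deville and Särndal, 1992). On the real line, Fan (1992) already required no derivative of the design density. Our contribution is the short argument obtained by combining these ideas.

Section 2 collects what we need about the kernel. Section 3 states the expansion and extends it to other nonnegative kernels under a fourth-moment condition. Fits of higher degree are not considered. All proofs are in the Appendix.

## 2. Circular weights

### 2.1. Definitions

Functions on the torus are regarded as $2\pi$-periodic in each argument, and all functions are measurable. Angular differences are represented in $T:=[-\pi,\pi)^d$. For $u\in T$, let $|u|$ be the Euclidean norm and $s(u):=(\sin u_1,\dots,\sin u_d)^{\mathsf T}$. Given a probability density $V$ on $T$, write
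$$\langle g\rangle:=\int_T g(u)V(u)\,\mathrm du,\qquad R:=\int_T V^2(u)\,\mathrm du=\langle V\rangle .$$
Limits are taken as $n\to\infty$, and dependence on $n$ is usually suppressed.

**Definition 1** (*Regular weights*). A sequence $V=V_n$ of probability densities on $T$ is regular, with constants $\eta=\eta_n>0$ and $M=M_n$, if

(i) $\langle s\rangle=0$ and $\langle ss^{\mathsf T}\rangle=\eta I$;

(ii) $\eta\to0$ and $\langle|u|^4\rangle=O(\eta^2)$;

(iii) $V\le M$ and $M/n\to0$.

The von Mises kernel is $V_\kappa(t):=e^{\kappa\cos t}/\{2\pi\mathcal I_0(\kappa)\}$, where $\mathcal I_j(\kappa):=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\kappa\cos t}\cos(jt)\,\mathrm dt$ is the modified Bessel function.

**Lemma 1.** *Let $\kappa\ge1$, $\kappa\to\infty$ and $n^{-1}\kappa^{d/2}\to0$. Then $V(u):=\prod_{j=1}^dV_\kappa(u_j)$ is regular, with*
$$\eta=\frac{\mathcal I_1(\kappa)}{\kappa\,\mathcal I_0(\kappa)}\sim\frac1\kappa,\qquad M=\kappa^{d/2},\qquad R=\left[\frac{\mathcal I_0(2\kappa)}{2\pi\{\mathcal I_0(\kappa)\}^2}\right]^d .$$

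**Proof.** See Appendix. □

### 2.2. Kernel averages

Let $\Theta_1,\dots,\Theta_n$ be i.i.d. with density $f$ on the torus, and fix a point $\theta$ with $f(\theta)>0$. Let $U_i\in T$ represent $\Theta_i-\theta$, and define the *kernel weights*
$$w_i:=\frac{V(U_i)}{nf(\theta)},\qquad i=1,\dots,n .$$

**Lemma 2.** *Let $V$ be regular, and let $f$ be bounded and continuous at $\theta$. Suppose that*

(i) *$\psi:T\to\mathbb R$ is a fixed bounded function, continuous at $0$;*

(ii) *$g=g_n:T\to\mathbb R$ satisfies $\langle g^2\rangle=O(1)$.*

*Then*
$$\sum_{i=1}^nw_i\,\psi(U_i)\,g(U_i)=\psi(0)\langle g\rangle+o_p(1).$$

**Proof.** See Appendix. □

**Remark 1.** Di Marzio et al. (2009) point out that $\kappa$ cannot be separated from the kernel in the way a Euclidean bandwidth can. Lemma 2 needs no such separation, because the average is compared with an integral against $V$ itself. The Bessel constants then enter in their exact form.

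## 3. Local linear regression

### 3.1. Fitting with von Mises weights

Suppose that
$$Y_i=m(\Theta_i)+\sigma(\Theta_i)\varepsilon_i,\qquad i=1,\dots,n,$$
where, given the design $\mathcal D:=(\Theta_1,\dots,\Theta_n)$, the errors $\varepsilon_i$ are uncorrelated with mean zero and variance one. The local linear estimator $\hat m(\theta)$ is the intercept $\beta_0$ of the minimizer of
$$\sum_{i=1}^n\{Y_i-\beta_0-\beta^{\mathsf T}s(U_i)\}^2\,V(U_i)\tag{1}$$
over $(\beta_0,\beta)\in\mathbb R\times\mathbb R^d$. The proof below shows that the minimizer is unique with probability tending to one. How $\hat m(\theta)$ is defined otherwise has no effect on the results.

**Theorem 1.** *Take $V(u)=\prod_{j=1}^dV_\kappa(u_j)$ in (1). Assume that*

(i) *$\kappa\to\infty$ and $n^{-1}\kappa^{d/2}\to0$;*

(ii) *$f$ and $\sigma^2$ are bounded and are continuous at $\theta$, and $f(\theta)>0$;*

(iii) *$m$ is bounded and is twice differentiable at $\theta$, with Hessian $H$ there.*

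*Then, with $\eta$, $M$ and $R$ as in Lemma 1,*
$$\mathrm E[\hat m(\theta)-m(\theta)\mid\mathcal D]=\tfrac12\,\eta\operatorname{tr}H+o_p(\eta),\tag{2}$$
$$\mathrm{Var}[\hat m(\theta)\mid\mathcal D]=\frac{R\,\sigma^2(\theta)}{nf(\theta)}+o_p(M/n).\tag{3}$$
*Consequently,*
$$\begin{aligned}\mathrm E[\{\hat m(\theta)-m(\theta)\}^2\mid\mathcal D]={}&\frac14\left\{\frac{\mathcal I_1(\kappa)}{\kappa\,\mathcal I_0(\kappa)}\right\}^2(\operatorname{tr}H)^2+\left[\frac{\mathcal I_0(2\kappa)}{2\pi\{\mathcal I_0(\kappa)\}^2}\right]^d\frac{\sigma^2(\theta)}{nf(\theta)}\\&+o_p\big(\kappa^{-2}+n^{-1}\kappa^{d/2}\big).\end{aligned}\tag{4}$$

**Proof.** See Appendix. □

**Remark 2.** Formula (4) is the conclusion of Theorem 2 of Di Marzio et al. (2009), with the same constants, the same remainder and the same conditions on $\kappa$. They assume that $\sigma^2$ is continuous, $f$ is $C^1$ and $m$ is $C^2$. Since the torus is compact, this implies the boundedness and smoothness required in (ii) and (iii). The condition $f(\theta)>0$ is implicit in their formula. Theorem 1 therefore contains their result.

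**Remark 3.** The proof rests on the following comparison. The least squares weights can be written as $w_i(1+q_i)$, and their chi-square distance $\Delta:=\sum_iw_iq_i^2$ from the kernel weights satisfies
$$\Delta=G_{11}+(G^{-1})_{11}-2,$$
where $G$ is the normalized Gram matrix. Hence $\Delta\to0$ as soon as $G\to I$, and no rate of convergence is needed. The Cauchy–Schwarz inequality then removes the $q_i$ from the bias, and the triangle inequality removes them from the variance.

### 3.2. Other kernels

The von Mises form is used only in Lemma 1, so the same proof gives

**Theorem 2.** *Let $K=K_n$ be an even probability density on $[-\pi,\pi]$, and take $V(u)=\prod_{j=1}^dK(u_j)$ in (1). Put $\eta:=\int\sin^2(t)K(t)\,\mathrm dt$ and $M:=(\sup K)^d$. Assume conditions* (ii) *and* (iii) *of Theorem 1, together with*
$$\eta\to0,\qquad\int t^4K(t)\,\mathrm dt=O(\eta^2),\qquad M/n\to0 .$$
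*Then (2) and (3) hold.*

**Proof.** See Appendix. □

For example, the uniform kernel on $[-h,h]$ qualifies when $h\to0$ and $nh^d\to\infty$. If $\gamma_2:=\int\cos(2t)K(t)\,\mathrm dt$, then $\eta=(1-\gamma_2)/2$, so the leading terms agree with those in Theorem 3 of Di Marzio et al. (2009). That theorem is stated for a wider class of kernels, but with a remainder that is only $o_p(1)$.

**Remark 4.** The fourth-moment condition cannot simply be dropped from Theorem 2. Take $d=1$, $\theta=0$, a uniform design and $m(t)=(1-\cos t)^2$, so that $H=0$. Let $K$ be the wrapped Cauchy density, for which $\int\cos(jt)K(t)\,\mathrm dt=\rho^j$ and $\eta=(1-\rho^2)/2$. For fixed $\rho\in(0,1)$, the law of large numbers and the evenness of $K$ show that the conditional bias tends to
$$\int mK=\frac{(1-\rho)(3-\rho)}2=\eta\,\frac{3-\rho}{1+\rho}.$$
If $\rho\to1$ slowly enough, then $\eta\to0$ and $M/n\to0$, while the bias is $\eta\{1+o_p(1)\}$. Thus (2) fails.

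## Appendix

**Proof of Lemma 1.** For $|t|\le\pi$ we have $2t^2/\pi^2\le1-\cos t\le t^2/2$. The upper bound, used on $|t|\le\kappa^{-1/2}$, gives
$$\int_{-\pi}^{\pi}e^{-\kappa(1-\cos t)}\,\mathrm dt\ge2e^{-1/2}\kappa^{-1/2}\ge\kappa^{-1/2}.$$
The lower bound then gives $V(u)\le\kappa^{d/2}e^{-2\kappa|u|^2/\pi^2}$. Hence $V\le\kappa^{d/2}$ and $\langle|u|^4\rangle=O(\kappa^{-2})$.

Since $V$ is a product of identical even densities, condition (i) of Definition 1 holds with $\eta=\int\sin^2(t)V_\kappa(t)\,\mathrm dt$. As $V_\kappa'(t)=-\kappa\sin(t)V_\kappa(t)$, integration by parts yields
$$\kappa\eta=\int_{-\pi}^{\pi}\cos(t)V_\kappa(t)\,\mathrm dt=\frac{\mathcal I_1(\kappa)}{\mathcal I_0(\kappa)} .$$
Thus $0\le1-\kappa\eta\le\frac12\langle|u|^4\rangle^{1/2}\to0$, so $\eta\sim1/\kappa$ and $V$ is regular. The value of $R$ follows from $\int_{-\pi}^\pi e^{2\kappa\cos t}\,\mathrm dt=2\pi\mathcal I_0(2\kappa)$. □

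**Proof of Lemma 2.** The terms of the sum are i.i.d. Since $\psi$ and $f$ are bounded and $V\le M$, its variance is $O(n^{-1}M\langle g^2\rangle)=o(1)$. Its mean is $\psi(0)\langle g\rangle+\langle\xi g\rangle$, where
$$\xi(u):=\psi(u)f(\theta+u)/f(\theta)-\psi(0)$$
is bounded and tends to $0$ as $u\to0$. For every $\delta>0$,
$$\langle\xi^2\rangle\le\sup_{|u|\le\delta}\xi^2(u)+\|\xi\|_\infty^2\,\delta^{-4}\langle|u|^4\rangle ,$$
so $\langle\xi^2\rangle\to0$. Therefore $\langle\xi g\rangle^2\le\langle\xi^2\rangle\langle g^2\rangle\to0$, and Chebyshev's inequality completes the proof. □

**Proof of Theorem 1.** By Lemma 1, $V$ is regular for large $n$. This is the only property of $V$ used to derive (2) and (3).

*The weights.* Put
$$z(u):=\big(1,\ \eta^{-1/2}s(u)^{\mathsf T}\big)^{\mathsf T},\qquad z_i:=z(U_i),\qquad G:=\sum_iw_iz_iz_i^{\mathsf T}.$$
We have $\langle zz^{\mathsf T}\rangle=I$, and each entry of $zz^{\mathsf T}$ is at most $1+|u|^2/\eta$ in absolute value. Lemma 2 with $\psi=1$ therefore gives $G\to I$ in probability. From now on we work on the event that $G$ is invertible, whose probability tends to one.

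Let $e:=(1,0,\dots,0)^{\mathsf T}$. Rescaling the weights or the slopes in (1) does not change the intercept, so the normal equations give
$$\hat m(\theta)=\sum_i\ell_iY_i,\qquad\ell_i:=w_iz_i^{\mathsf T}G^{-1}e,\qquad\sum_i\ell_iz_i=e.\tag{5}$$
Since $z_i^{\mathsf T}e=1$, we can write $\ell_i=w_i(1+q_i)$ with $q_i:=z_i^{\mathsf T}(G^{-1}e-e)$. Then
$$\Delta:=\sum_iw_iq_i^2=(G^{-1}e-e)^{\mathsf T}G\,(G^{-1}e-e)=(G^{-1})_{11}-2+G_{11}=o_p(1).\tag{6}$$

*The bias.* For $u\in T$, let $r(u):=m(\theta+u)-m(\theta)-\nabla m(\theta)^{\mathsf T}s(u)$. By Taylor's formula and $s(u)=u+O(|u|^3)$,
$$r(u)=\tfrac12s(u)^{\mathsf T}Hs(u)+\omega(u)|u|^2,$$
where $\omega(u)\to\omega(0):=0$ as $u\to0$. Since $m$ is bounded, $\omega$ is bounded on all of $T$, and so $|r(u)|\le C|u|^2$ for some constant $C$.

The last identity in (5) says that $\sum_i\ell_i=1$ and $\sum_i\ell_is(U_i)=0$. Hence the conditional bias equals $\sum_i\ell_ir(U_i)$. By the Cauchy–Schwarz inequality and (6),
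$$\Big|\sum_i\ell_ir(U_i)-\sum_iw_ir(U_i)\Big|\le\Delta^{1/2}\Big\{\sum_iw_ir^2(U_i)\Big\}^{1/2}=o_p(\eta),$$
because the nonnegative sum in braces has expectation $O(\langle|u|^4\rangle)=O(\eta^2)$. Now apply Lemma 2 with $(\psi,g)=(1,\,s^{\mathsf T}Hs/\eta)$ and with $(\psi,g)=(\omega,\,|u|^2/\eta)$, to get
$$\frac1\eta\sum_iw_ir(U_i)=\frac{\langle s^{\mathsf T}Hs\rangle}{2\eta}+o_p(1)=\tfrac12\operatorname{tr}H+o_p(1).$$
This proves (2).

*The variance.* With $\sigma_i:=\sigma(\Theta_i)$, the conditional variance equals $\sum_i\ell_i^2\sigma_i^2$. By the triangle inequality in $\mathbb R^n$, the bound $w_i\le M/\{nf(\theta)\}$ and (6),
$$\bigg|\Big(\sum_i\ell_i^2\sigma_i^2\Big)^{1/2}-\Big(\sum_iw_i^2\sigma_i^2\Big)^{1/2}\bigg|^2\le\sum_iw_i^2q_i^2\sigma_i^2\le\Delta\max_i(w_i\sigma_i^2)=o_p(M/n).$$
Lemma 2 with $\psi=\sigma^2(\theta+\cdot)$ and $g=V/M\le1$ gives
$$\frac{nf(\theta)}M\sum_iw_i^2\sigma_i^2=\sigma^2(\theta)\frac RM+o_p(1).$$
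As $R\le M$, the last two displays prove (3).

Finally, add the square of (2) to (3), and insert the values in Lemma 1, to obtain (4). □

**Proof of Theorem 2.** Condition (i) of Definition 1 holds because $K$ is even. Condition (ii) follows from $|u|^4\le d\sum_ju_j^4$, and condition (iii) is assumed. Thus $V$ is regular, and the above derivation of (2) and (3) applies unchanged. □
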